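# Computational characterizations of the Hurwicz criterion in separable decision trees with imprecise probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which decision criteria can be handled efficiently in separable decision trees with imprecise probabilities. We consider real-valued criteria that depend only on the set of possible distributions of the utility. We first take those that are monotone, translation invariant, satisfy the independence axiom and reduce to expected utility for sharp probabilities. Among them, the Hurwicz criteria (with rational weight) admit a fully polynomial additive approximation scheme, and no criterion outside the Hurwicz family does unless P = NP. We then drop these axioms. A continuous criterion can be rolled back with $d$ numbers, varying continuously with the probabilities, if and only if it is a function of $d$ upper expectations. Finally, a continuous monotone criterion that commutes with positive affine changes of scale obeys a gap theorem. Either it is a Hurwicz criterion, and $2\log_2(1/\varepsilon)+O(1)$ bits summarize a substrategy to accuracy $\varepsilon$, or at least $\varepsilon^{-1/2+o(1)}$ bits are necessary. The exponent $1/2$ is optimal.

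**Key words:** Sequential decision making; Imprecise probabilities; Hurwicz criterion; Complexity dichotomy; Dynamic programming

## 1 Introduction

When the probabilities in a decision problem are only known to lie in intervals, each decision induces a set of distributions over the consequences. Such sets can be ranked in many ways: by the worst expected utility ($\Gamma$-maximin), the best one ($\Gamma$-maximax), a weighted average of these two (the Hurwicz criterion [10]), a Choquet integral, or a worst-case risk measure. The Hurwicz form has several axiomatic foundations [1, 9, 17], which concern attitudes towards ignorance and dominance.

In a sequential problem the criterion must also be optimized over exponentially many strategies. Jeantet and Spanjaard [11] studied this task for the Hurwicz criterion. They proved it NP-hard when the probabilities at different chance nodes constrain one another. In the opposite, *separable* case, they observed that the criterion violates the optimality principle but is determined by two numbers that can each be rolled back. This gave them an exact bicriteria procedure, with no polynomial bound in general. Their work leaves open whether the benefit comes from separability alone or from the criterion. Could a more discriminating criterion be handled as well, with more numbers per node or with a different algorithm?

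Earlier complexity results treat particular criteria, such as maximin with multiple priors [7] or possibilistic Choquet integrals [6]. Earlier characterizations treat particular forms of recursion: one criterion value per node [3, 13, 15], one choice function applied at every node [8], or finitely many statistics that are assumed to be expectations under sharp probabilities [19]. We prove three results about real-valued criteria that depend only on the set of distributions.

- Among criteria that extend expected utility, satisfy independence, and are monotone and translation invariant, only the Hurwicz criteria can have a fully polynomial additive approximation scheme on separable trees, unless P = NP. They do have one when their weight is rational (Theorem 1). The lower bound applies to all algorithms.
- A continuous criterion can be rolled back with $d$ numbers that vary continuously with the probabilities exactly when it is a function of $d$ upper expectations (Theorem 2). If it also commutes with positive affine changes of scale, it must have the Hurwicz form (Corollary 1).
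- Every other continuous criterion that commutes with these changes needs at least $\varepsilon^{-1/2+o(1)}$ bits per substrategy at accuracy $\varepsilon$, whatever the encoding. This is exponentially more than the Hurwicz criterion needs, and the exponent is optimal (Theorem 3).

Several tools are borrowed. The use of differences of support functions to study preferences over sets of lotteries, and the idea of a unique minimal family of utilities, come from Dekel, Lipman and Rustichini [5]. Sokolova and Woracek [20] showed that cancellative structures with mixtures and joins embed in vector lattices. Bounding the size of a message by topological dimension goes back to the theory of message spaces [16], and Xu [21] studies a similar notion of dimension for reward streams. Our packing of convex sets adapts the construction of Bronshtein [4].

Sections 2 and 3 set up the single stage and multistage models. Section 4 proves the complexity dichotomy, and Section 5 the results on rolling back. Section 6 discusses their scope.

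## 2 Single stage criteria with imprecise probabilities

Consequences are identified with their utilities, which are real numbers. A *lottery* is a nonempty, convex, weakly closed set $f$ of probability distributions on a compact interval. It is *sharp* if it has one element, and *finite* if it is the convex hull of finitely many finitely supported distributions. The sure utility $x$ is denoted by $\delta_x$. For a continuous function $u$, the *upper expectation* is
$$f(u)=\max_{P\in f}\int u\,dP .$$
These numbers determine $f$, so we identify $f$ with the function $u\mapsto f(u)$. The *mixture* $\lambda f+(1-\lambda)g$ is then a pointwise convex combination. The *join* $f\vee g$, which is the convex hull of $f\cup g$, is a pointwise maximum. The image of $f$ under an increasing affine map $\gamma$ is written $\gamma f$.

The best and worst expected utilities are $\bar E(f)=f(\mathrm{id})$ and $\underline E(f)=-f(-\mathrm{id})$. For real $\alpha$ put
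$$H_\alpha(f)=\alpha\underline E(f)+(1-\alpha)\bar E(f).$$
The *Hurwicz criteria* are the $H_alpha$ with $\alpha\in[0,1]$.

A *criterion* is any real function $V$ on finite lotteries. We call it *linear* if it satisfies the following four axioms.

- **A1 (expected utility).** The value of a sharp lottery is its mean.
- **A2 (independence).** If $V(f)=V(g)$, then $V(\lambda f+(1-\lambda)h)=V(\lambda g+(1-\lambda)h)$ for all $h$ and $\lambda\in[0,1]$.
- **A3 (monotonicity).** If $Q_i$ dominates $P_i$ in the first stochastic order for each $i$, then $V(Q_1\vee\dots\vee Q_m)\ge V(P_1\vee\dots\vee P_m)$.
- **A4 (translation invariance).** Adding a constant to all utilities adds that constant to $V$.

Since $f$ and $\delta_{V(f)}$ have the same value, A1 and A2 give
$$V(\lambda f+(1-\lambda)g)=\lambda V(f)+(1-\lambda)V(g).\tag{1}$$

**Example 1.** *The Hurwicz criteria are linear. So is the Choquet integral with respect to the lower probability, which on $[0,1]$ equals $\int_0^1\min_{P\in f}P((t,1])\,dt$. For $f=\delta_{1/2}\vee(\frac12\delta_0+\frac12\delta_1)$, every Hurwicz criterion gives $1/2$ and the Choquet integral gives $1/4$. Another linear criterion is the average of $f(u_s)$ over $s\in[0,2\pi]$, where $u_s(x)=x+\sin(x+s)$.*

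Section 5 uses different assumptions. Let $\mathcal L$ be the set of lotteries on $[0,1]$, where $f_n\to f$ means that $f_n(u)\to f(u)$ for every continuous $u$. This topology is metrizable, finite lotteries are dense, and mixtures and joins are continuous. A criterion is *continuous* if it extends continuously to $\mathcal L$. It is *scale-free* if $V(\gamma f)=\gamma(V(f))$ for every increasing affine $\gamma$. A continuous scale-free criterion extends to all lotteries, with the same identity.

**Example 2.** *The worst-case conditional value-at-risk at level $1/2$ is $V(f)=\max_c\{c-2f(u_c)\}$, where $u_c(x)=(c-x)^+$. For $f\in\mathcal L$ the maximum is attained in $[0,1]$. This criterion is continuous, scale-free and monotone. It gives value $0$ to $\frac12\delta_0+\frac12\delta_1$, so it is not an $H_\alpha$.*

Given a class of lotteries closed under mixtures and joins, consider the functions $t(f-g)$ with $t>0$ and $f,g$ in the class. They form a vector space. This space is closed under pointwise maxima and minima, because $(f-g)^+=(f\vee g)-g$. We denote it by $W_0$ for the finite lotteries and by $W$ for $\mathcal L$.

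## 3 Multistage problems with imprecise probabilities

A decision tree has decision nodes, chance nodes, and leaves labelled by utilities. Branch $i$ of a chance node carries an interval $[p_i^-,p_i^+]$, and the set $\mathcal P$ of probability vectors compatible with these intervals is nonempty. All our trees are *separable* in the sense of [11]: the vectors at different chance nodes can be selected independently.

A strategy keeps one branch at each decision node that it reaches. What remains is a *chance tree*, and its possible distributions of utility form a finite lottery. If the children of a chance node have lotteries $f_i$, the node has the lottery $f$ given by
$$f(u)=\max_{p\in\mathcal P}\sum_i p_if_i(u).\tag{2}$$
Sharp probabilities produce a mixture, and intervals $[0,1]$ produce a join. Thus every finite lottery comes from a chance tree. As in [11], strategies are compared by their value at the root.

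An *approximation scheme* for $V$ takes a tree with rational data and a rational $\varepsilon>0$. It returns a strategy whose value is within $\varepsilon R$ of the optimum, where $R$ is the difference between the largest and smallest utilities. It is *fully polynomial* if its running time is polynomial in the input size and $1/\varepsilon$.

The next two definitions concern chance trees with utilities in $[0,1]$. We say that $V$ can be *rolled back with $d$ numbers* if each chance tree $T$ can be given a summary $s(T)\in\mathbb R^d$ such that:

1. the summary at a chance node is determined by its intervals and the summaries of its children;
2. the value of $T$ is determined by $s(T)$;
3. for fixed subtrees, the summary at a node with sharp probabilities is continuous in these probabilities.

The third condition prevents one from packing many numbers into the digits of a single one.

To avoid any condition on the encoding, one can count bits. Partition the finite lotteries on $[0,1]$ so that, in any chance tree, replacing one subtree by another whose lottery is in the same class changes the value by at most $\varepsilon$. Let $b_V(\varepsilon)$ be the binary logarithm of the least possible number of classes.

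## 4 Optimizing a linear criterion in separable decision trees

We begin with the positive side. It combines the bicriteria procedure of [11] with the usual rounding of Pareto sets [18]. Chance nodes with many children need some extra care.

**Proposition 1.** *For rational $\alpha\in[0,1]$, the criterion $H_\alpha$ has a fully polynomial approximation scheme on separable decision trees.*

*Proof.* Rescale the utilities to $[0,1]$. Let $n$ be the number of nodes and $\delta=1/\lceil3n/\varepsilon\rceil$. At each node we compute a list of substrategies with their exact pairs $(\underline E,\bar E)$. The list has *error $e$* if, for every substrategy, some listed one is worse by at most $e$ in each coordinate. To *trim* a list, keep one entry with the largest $\bar E$ for each value of $\lfloor\underline E/\delta\rfloor$. This adds at most $\delta$ to the error and leaves at most $1/\delta+1$ entries. At a decision node, merge the lists of the children and trim.

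Consider a chance node with $m$ children, and select a pair $(l_i,h_i)$ from each list. Linear programming duality gives
$$\underline E=\max_{s}\Big\{s+\sum_i\min\{p_i^-(l_i-s),\,p_i^+(l_i-s)\}\Big\},$$
and the maximum is attained at one of the $l_i$. Since $h_i\ge0$,
$$\bar E=\max\Big\{\sum_i(p_i^-+r_i)h_i:\ 0\le r_i\le p_i^+-p_i^-,\ \sum_ir_i\le1-\sum_ip_i^-\Big\}.$$
Restricting the $r_i$ to multiples of $\delta$ loses at most $m\delta$.

For each $s$ that occurs as a first coordinate in the lists, process the children in order, selecting an entry and an $r_i$ for each. Record $\sum r_i$ and the two objective sums above, with each term rounded down to a multiple of $\delta$. Keep one partial selection for each of the $O((m/\delta)^3)$ possible records. At the end, keep the selections with feasible $\sum r_i$, evaluate them exactly, and trim.

A record gives lower bounds on the true pair of any selection that has it. Hence every selection is matched up to $(2m+1)\delta$ by a kept one. By (2), the error inherited from the children is at most the largest of their errors. The error at the root is therefore at most $3n\delta\le\varepsilon$, and we return the best entry there. All exact values have polynomial length, since their denominators divide the product of the denominators of the rescaled data. ■

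For the negative side, fix a linear criterion $V$. We know nothing of its form, so the hard instances must be extracted from the axioms. The aim is to find $n$ modifications of one lottery that do not interact under joins and that each change $V$ by the same, inverse polynomial amount.

By (1), the formula $\Lambda(t(f-g))=t(V(f)-V(g))$ defines a linear functional on $W_0$. By A4 it is translation invariant: it takes the same value on $w$ and on $u\mapsto w(u(\cdot+b))$. Write $\check w(u)=w(-u)$. For $x\le y$, let $\Delta[x,y]\in W_0$ be the *increment* $u\mapsto u(y)-u(x)$. Every element of $W_0$ is obtained from finitely many increments by linear combinations and maxima.

Call a linear functional on $W_0$ *positive* if it is nonnegative on every $w$ such that $w(u)\ge0$ for all nondecreasing $u$.

**Lemma 1.** *There are positive, translation invariant linear functionals $\mu_+,\mu_-$ such that $\Lambda(w)=\mu_+(w)-\mu_-(\check w)$. Moreover $\mu_\pm(\Delta[x,y])=c_\pm(y-x)$, where $c_\pm\ge0$ and $c_++c_-=1$.*

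*Proof.* Suppose that $w=t(f-g)$ is nonnegative on nondecreasing functions and nonpositive on nonincreasing ones. Each $P\in g$ satisfies $P(u)\le f(u)$ for all nondecreasing $u$. Apply the minimax theorem to $f$ and the convex hull of the upper step functions on the finite set that supports $f$ and $g$. It yields some $Q\in f$ that dominates $P$. Symmetrically, each $Q\in f$ dominates some $P\in g$. Pair every vertex of $f$ and of $g$ with such a partner. Then A3 gives $\Lambda(w)\ge0$. In particular, $\Lambda(w)$ depends only on the values of $w$ on monotone functions.

Now take any $w\in W_0$, and replace each increment in an expression for $w$ by its positive part. The result $w^\uparrow$ agrees with $w$ on nondecreasing functions and vanishes on nonincreasing ones. Put
$$\mu_+(w)=\Lambda(w^\uparrow),\qquad \mu_-(w)=-\Lambda\big(u\mapsto w^\uparrow(-u)\big).$$
By the first paragraph these functionals are well defined, linear, positive and translation invariant. The decomposition of $\Lambda$ holds because $w(u)=w^\uparrow(u)+(\check w)^\uparrow(-u)$ for monotone $u$.

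Finally, $\mu_\pm(\Delta[x,y])$ is a nonnegative additive function of $y-x$, so it is proportional to $y-x$. By A1, $c_++c_-=\Lambda(\Delta[0,1])=1$. ■

**Lemma 2.** *If $V$ is not a Hurwicz criterion, there are $\mu\in\{\mu_+,\mu_-\}$ and rationals $a>0$ and $0<r<t$ such that $Y(x)=\Delta[x,x+a]$ satisfies*
$$\mu\big((Y(r)-\max\{Y(0),Y(t)\})^+\big)>0.\tag{3}$$

*Proof.* Suppose first that both $\mu_\pm$ vanish on $|\Delta[0,a]-\Delta[a,2a]|$ for every rational $a>0$. By translation invariance and the triangle inequality, they vanish on $|\Delta[x,y]-(y-x)\Delta[0,1]|$ for rational $x<y$. This extends to real $x<y$ because $\mu_\pm(\Delta[x,x'])\le x'-x$.

Any $w\in W_0$ is a Lipschitz, positively homogeneous function of finitely many increments. On nondecreasing functions, $|w-w(\mathrm{id})\Delta[0,1]|$ is therefore bounded by a linear combination of the functions just considered. Hence $\mu_\pm(w)=c_\pm w(\mathrm{id})$. Taking $w=f-\delta_0$ gives $V=c_-\underline E+c_+\bar E$, a contradiction.

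So $c=\mu(|Y(0)-Y(a)|)>0$ for some $\mu$ and some rational $a$. Every nonnegative sequence $y_0,\dots,y_K$ satisfies
$$\sum_{i<K}|y_{i+1}-y_i|\le y_0+y_K+2\sum_{i<j<k}(y_j-\max\{y_i,y_k\})^+ .$$
Indeed, the sequence $z_j=\max\{\min_{i\le j}y_i,\min_{k\ge j}y_k\}$ is first nonincreasing and then nondecreasing, so its variation is at most $y_0+y_K$. Each difference $y_j-z_j$ is zero or a term of the last sum with middle index $j$.

Take $y_i=Y(ia)$ and apply $\mu$. The left side becomes $Kc$, while $y_0+y_K$ contributes at most $2a$. For $K>2a/c$, some term of the last sum has a positive value. Translating it gives (3). ■

Fix these data, and a rational $c_1>0$ below the left side of (3). Fix an integer $C\ge\max\{3,4(a+t)/c_1\}$ such that $Cr/t$ is an integer. For $n\ge1$ and $j\in\mathbb Z$, put $N=Cn$, $x_j=jt/N$ and $Y_j=Y(x_j)$. For $\theta\ge1$ define
$$R_j=\max\Big\{0,\max_{0<|i|\le n}\theta^iY_{j+i}\Big\},\qquad w_j=(Y_j-R_j)^+ .$$
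The $w_j$ are translates of one another and vanish on nonincreasing functions. At any $u$, at most one of $w_1,\dots,w_n$ is positive, since $w_j>0$ forces $\theta^jY_j>\theta^kY_k$ for every other $k\in\{1,\dots,n\}$.

**Lemma 3.** *Let $\eta=N^{-4}$. For at least one of the values $\theta_m=(1+\eta)^{2m}$, $1\le m\le N^2$, the common value of the $\mu(w_j)$ is at least $c_1/(4N^7)$.*

*Proof.* Write $w_j^m$ for the function built with $\theta_m$, and note that $\theta_m^N\le e^{2/N}$. Fix a nondecreasing $u$ with $Y(r)>0$.

For $0\le i<j\le N$ with $Y_i,Y_j>0$, the ratio $\theta_m^jY_j/(\theta_m^iY_i)$ lies strictly between $(1+\eta)^{-1}$ and $1+\eta$ for at most one $m$. There are fewer than $N^2$ such pairs. So, for some $m$, the largest of $\theta_m^0Y_0,\dots,\theta_m^NY_N$ is at least $1+\eta$ times each of the others. Let $j$ be its index. Since $r$ is a grid point, $Y_j\ge(1-2/N)Y(r)$. There are three cases:

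- if $n\le j\le N-n$, then $Y_j\le(2/\eta)w_j^m$;
- if $j<n$, then $Y_j\le Y(0)+\Delta[a,x_n+a]$;
- if $j>N-n$, then $Y_j\le Y(t)+\Delta[x_{N-n},t]$.

Thus, at every nondecreasing $u$,
$$(Y(r)-\max\{Y(0),Y(t)\})^+\le\frac{2Y(r)}N+\Delta[a,x_n+a]+\Delta[x_{N-n},t]+\frac2\eta\sum_{m=1}^{N^2}\sum_{j=1}^Nw_j^m .$$
Applying $\mu$ gives $c_1\le2a/N+2t/C+2N^5\sum_m\mu(w_1^m)$. The first two terms total at most $c_1/2$, and the claim follows. ■

**Theorem 1.** *Let $V$ satisfy A1–A4. If $V$ is a Hurwicz criterion with rational weight, it has a fully polynomial approximation scheme on separable decision trees. If $V$ is not a Hurwicz criterion, it has none unless P = NP. The latter holds even for binary trees whose utilities lie in a fixed interval and whose probability intervals are all points or $[0,1]$.*

*Proof.* The first statement is Proposition 1. For the second, use the construction above with $\theta$ equal to one of the $\theta_m$. Let $\sigma=1$ if $\mu=\mu_+$, and $\sigma=-1$ otherwise. Put $\omega=\mu(w_j)$. Since $w_j$ vanishes on nonincreasing functions, Lemma 1 gives $\Lambda(u\mapsto w_j(\sigma u))=\sigma\omega$.

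Let $P_0$ be uniform on the $6n$ points $x_i$ and $x_i+a$ with $-n<i\le2n$, counted with multiplicity. Let $\kappa=1/(12n)$. As $\theta^n\le2$, the measure
$$P_0+\sigma\kappa\theta^i(\delta_{x_{j+i}+a}-\delta_{x_{j+i}})$$
is a probability distribution whenever $1\le j\le n$ and $|i|\le n$. Consequently
$$g_j(u)=P_0(u)+\kappa R_j(\sigma u),\qquad g_j'(u)=P_0(u)+\kappa\max\{Y_j,R_j\}(\sigma u)$$
are joins of at most $2n+2$ sharp lotteries.

Let $f$ be the uniform mixture of $g_1,\dots,g_n$. Let $f_j$ be the same mixture with $g_j'$ in place of $g_j$, so that $f_j(u)=f(u)+(\kappa/n)w_j(\sigma u)$. For $S\subseteq\{1,\dots,n\}$, let $f_S$ be the join of $f$ and the $f_j$ with $j\in S$. At most one $w_j$ is positive at any point, so their maximum equals their sum. Hence
$$V(f_S)=V(f)+\sigma\,\frac{\kappa\omega}{n}\,|S|.\tag{4}$$

Build a tree whose root is a chance node with all intervals $[0,1]$. Its children are decision nodes. Each offers two sets $S$, and choosing $S$ leads to a chance tree for $f_S$. The lottery of a strategy is $f_U$, where $U$ is the union of the chosen sets.

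If $\sigma=-1$, take a graph with $n$ vertices. Use one decision node per edge, offering its two endpoints as singletons. By (4), when $\omega>0$ an optimal strategy gives a minimum vertex cover.

If $\sigma=1$, take a 3-SAT formula with $n$ clauses. Use one decision node per variable, offering the sets of clauses satisfied by its two truth values. When $\omega>0$, an optimal strategy satisfies as many clauses as possible.

These trees have polynomial size, including the lengths of the numbers $\theta^i$. Their utilities lie in $[-t,t+a]$, and their mixtures and joins can be split into binary ones. Run the assumed scheme for each of the $N^2$ values of $\theta$, with additive error below $\kappa c_1/(4nN^7)$, and keep the best set $U$ found. For the value of $\theta$ given by Lemma 3, the returned strategy is optimal. The constants $a,r,t,C,c_1,\sigma$ depend only on $V$, so this is a polynomial algorithm for an NP-hard problem. ■

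Neither A4 nor A2 can be removed from the theorem. Without A4, one may add the lower expectation of $\min\{x,0\}$ to the upper expectation of $x^+$, and the proof of Proposition 1 applies. Without A2, one may maximize over $c$ the sum of the upper expectations of $\min\{x,c\}$ and $(x-c)^+$. The same proof, with two vectors $r$, applies for each $c$ on a grid.

## 5 Rolling back a continuous criterion in separable decision trees

In this section $V$ is continuous, and none of A1–A4 is assumed. We will use the following observation twice. If $V$ is scale-free and $V(f)=V(\delta_{\underline E(f)}\vee\delta_{\bar E(f)})$ for all finite $f\in\mathcal L$, then $V=H_\alpha$ with $1-\alpha=V(\delta_0\vee\delta_1)$. If $V$ is also monotone, then $\alpha\in[0,1]$.

A *context* is a map
$$C(f)=(\lambda f+(1-\lambda)z)\vee z',\qquad\lambda\in[0,1],\quad z,z'\in\mathcal L .$$
It is *finite* if $z$ and $z'$ are, in which case it places $f$ as a subtree of a chance tree. A composition of contexts is a context. Write $f\equiv g$ if $V(C(f))=V(C(g))$ for every context. This equivalence relation is closed and is preserved by mixtures and joins. It implies $V(f)=V(f\vee g)=V(g)$. Let
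$$J=\{t(f-g):t>0,\ f\equiv g\}\subseteq W.$$

**Lemma 4.** *(i) $f-g\in J$ if and only if $f\equiv g$. (ii) $J$ is an order ideal: it is a subspace, and $|w|\le|w'|$ with $w'\in J$ implies $w\in J$. (iii) If $w,w'\in W$ and $(w-\varepsilon w')^+\in J$ for all $\varepsilon>0$, then $w^+\in J$.*

*Proof.* We first prove a cancellation rule: if $(f+cz)/(1+c)\equiv(g+cz)/(1+c)$ for some $c\ge0$, then $f\equiv g$. Put $y_k=(kg+(n-k)f+cz)/(n+c)$. Mixing the hypothesis with a suitable lottery gives $y_k\equiv y_{k+1}$. So $y_0\equiv y_n$, and we let $n\to\infty$.

(i) Suppose $f-g=t(f'-g')$ with $f'\equiv g'$. Then
$$\frac{f+tg'}{1+t}=\frac{g+tf'}{1+t}\equiv\frac{g+tg'}{1+t},$$
and cancellation gives $f\equiv g$. The converse holds by definition.

(ii) Preservation by mixtures makes $J$ a subspace. Preservation by joins makes it closed under $w\mapsto w^+$. It remains to treat $0\le w\le w'$ with $w'\in J$. Up to a common positive factor, any two elements of $W$ can be written as differences with the same first term, or with the same second term: it suffices to mix their representations. So let $w=f-g$ and $w'=f-g'$. Then $g'\le g\le f$ and $g'\equiv f$, whence $g=g'\vee g\equiv f\vee g=f$.

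(iii) Write $w=f-g$ and $w'=f'-g$, and put $g_\varepsilon=(1-\varepsilon)g+\varepsilon f'$. The hypothesis gives $f\vee g_\varepsilon\equiv g_\varepsilon$. Let $\varepsilon\to0$. ■

Call two functions *similar* if one is a positive affine transform of the other.

**Theorem 2.** *A continuous criterion can be rolled back with $d$ numbers if and only if*
$$V(f)=G(f(u_1),\dots,f(u_k))\qquad(f\in\mathcal L)$$
*for some $k\le d$, some function $G$, and continuous functions $u_1,\dots,u_k$ on $[0,1]$. The $u_i$ can be chosen nonconstant and pairwise dissimilar, in such a way that every representation of this form contains a function similar to each of them.*

*Proof.* Sufficiency follows from (2). For necessity, note that two chance trees with the same summary have the same value in every finite context. By continuity their lotteries are equivalent.

Call $f_0,\dots,f_k$ *independent* if the $f_i-f_0$, $i\ge1$, are linearly independent modulo $J$. By Lemma 4(i), mixtures of an independent family with different weights are never equivalent. A family fails to be independent exactly when two of its mixtures with disjoint sets of indices are equivalent. This is a closed condition, so an independent family can be perturbed into one of finite lotteries.

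Put chance trees for these lotteries below a root with sharp probabilities. The summary of the root is a continuous injection from a $k$-dimensional simplex into $\mathbb R^d$. Invariance of domain gives $k\le d$. Hence $W/J$ has finite dimension at most $d$. From now on $k$ denotes this dimension, and $f_0,\dots,f_k$ is an independent family.

By Lemma 4, $W/J$ is an Archimedean vector lattice. Yudin's theorem [14, §26] states that such a lattice of dimension $k$ is isomorphic to $\mathbb R^k$ with the coordinatewise order. Let $\pi(f)\in\mathbb R^k$ be the class of $f-f_0$. The map $\pi$ turns mixtures into convex combinations and joins into coordinatewise maxima. Also, $\pi(f)=\pi(g)$ exactly when $f\equiv g$.

We check that $\pi$ is continuous. Otherwise there is a sequence $g_n\to g$ with
$$\pi(g_n)-\pi(g)=r_n(\pi(y_n)-\pi(z_n)),\qquad r_n\ge r>0,$$
where $y_n$ and $z_n$ are mixtures of $f_0,\dots,f_k$ with disjoint sets of indices. Then $(g_n+r_nz_n)/(1+r_n)\equiv(g+r_ny_n)/(1+r_n)$. Along a subsequence this yields $(1-\lambda)g+\lambda z\equiv(1-\lambda)g+\lambda y$, where $\lambda>0$ and $y,z$ again have disjoint sets of indices. So $y\equiv z$, contrary to independence.

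The functions $u_i(x)=\pi_i(\delta_x)$ are thus continuous. We have $\pi_i(f)=f(u_i)$ for finite $f$, and by density for all $f$. This gives the representation. The $u_i$ are nonconstant and pairwise dissimilar because the image of $\pi$ affinely spans $\mathbb R^k$.

Finally, suppose that $V$ is a function of $f(v_1),\dots,f(v_m)$. Then every $w\in W$ that vanishes at all the $v_j$ belongs to $J$. If $u_i$ is similar to no $v_j$, there are signed measures $\ell_j$ of total mass zero with $\ell_j(u_i)>0\ge\ell_j(v_j)$. The function $\min_j\ell_j^+$ then belongs to $J$ and is positive at $u_i$. This is impossible, since equivalent lotteries agree at $u_i$. ■

**Corollary 1.** *A continuous scale-free criterion can be rolled back with finitely many numbers if and only if it equals $H_\alpha$ for some real $\alpha$.*

*Proof.* Only necessity needs proof. Take the $u_i$ of Theorem 2 and an increasing affine map $\gamma$ of $[0,1]$ into itself. Since $V(f)=\gamma^{-1}(V(\gamma f))$, the functions $u_j\circ\gamma$ also represent $V$. Composition with $\gamma$ therefore permutes the $k$ similarity classes. Every such $\gamma$ is the $k!$-th iterate of another one with the same fixed point. Hence each $u=u_i$ is similar to $u\circ\gamma$ for every $\gamma$.

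As $u$ is nonconstant, it follows that $u(0)\ne u(1)$. The function $v=(u-u(0))/(u(1)-u(0))$ is then strictly increasing. With $\theta=v(1/2)\in(0,1)$, it satisfies
$$v\big(\tfrac{x+y}2\big)=(1-\theta)v(x)+\theta v(y)\qquad(x<y).$$
So $v(1/4)=\theta^2$ and $v(3/4)=2\theta-\theta^2$. Taking their midpoint gives $\theta=3\theta^2-2\theta^3$, whence $\theta=1/2$ and $v=\mathrm{id}$. Each $u_i$ is therefore similar to $\mathrm{id}$ or $-\mathrm{id}$, and $V$ depends only on $\underline E$ and $\bar E$. The observation at the start of the section concludes the proof. ■

**Example 3.** *With sharp probabilities, the mean minus the standard deviation is rolled back with two moments. Its worst case over a lottery is continuous and scale-free, and is not an $H_\alpha$. With imprecise probabilities, it cannot be rolled back with any finite number of statistics in the sense of Section 3.*

We now turn to finite precision. The proof requires a large supply of lotteries that can be perturbed freely, which we obtain from a Hilbert ball.

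Let $\mathcal H$ be the Hilbert space of absolutely continuous functions $\varphi$ on $[0,1]$ with $\int\varphi=0$ and finite norm $\|\varphi\|=\|\varphi'\|_{L^2}$. Note that $\sup|\varphi|\le\|\varphi\|$. For continuous $u$, define $\hat u\in\mathcal H$ by $\langle\varphi,\hat u\rangle=\int u\varphi$. For a function $\chi$ on the unit sphere of $\mathcal H$, put
$$\chi^\circ(u)=\|\hat u\|\,\chi(\hat u/\|\hat u\|),\qquad L(\chi)(u)=\int_0^1u+\chi^\circ(u),$$
with $\chi^\circ(u)=0$ if $\hat u=0$. Mixtures and joins of the $L(\chi)$ correspond to pointwise convex combinations and maxima of the $\chi$.

For a $C^2$ function $\chi$ on the ball $\|v\|<2$, let $\|\chi\|_*$ be the supremum of $|\chi|$, $\|\nabla\chi\|$ and $\|\nabla^2\chi\|$ on the closed unit ball.

**Lemma 5.** *If $\|\chi-3/4\|_*\le1/4$, then $L(\chi)\in\mathcal L$. Consequently $\chi^\circ\in W$ whenever $\|\chi\|_*$ is finite.*

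*Proof.* For a unit vector $e$, put $c_e=\chi(e)-\langle\nabla\chi(e),e\rangle\ge1/4$ and $p_e=\nabla\chi(e)+c_ee$. For a unit vector $v$, Taylor's formula gives
$$\chi(v)\ge c_e+\langle\nabla\chi(e),v\rangle-\tfrac14(1-\langle e,v\rangle)\ge\langle p_e,v\rangle,$$
with equality at $v=e$. Since $\chi\le1$, we have $\|p_e\|\le1$, so $1+p_e$ is a probability density. The closed convex hull of these densities has upper expectation $L(\chi)$. For the last statement, $\varepsilon\chi^\circ=L(3/4+\varepsilon\chi)-L(3/4)$ for small $\varepsilon$. ■

Let $\mathcal D\subset\mathcal H$ consist of the $C^\infty$ functions with compact support in $(0,1)$ and integral zero. For a signed density $\varphi$, write $\gamma\varphi$ for the density of its image under $\gamma$. The next lemma finds a region to which $V$ is sensitive, and a coordinate on it that moves steadily under a change of scale or origin.

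**Lemma 6.** *Let $V$ be continuous, scale-free, and different from every $H_\alpha$. There exist $\varphi_1,\varphi_2\in\mathcal D$, a family $\gamma_t$ equal to $x\mapsto x+t$ or to $x\mapsto e^tx$, a number $t_0\in(0,1/2]$, an open subset $O$ of the ball $\|v\|<2$, and a $C^2$ function $\chi_0\ge0$ on that ball with support in $O$, with the following properties.*

*(i) Put $a_v(t)=\langle\gamma_t\varphi_1,v\rangle$, $b_v(t)=\langle\gamma_t\varphi_2,v\rangle$ and $\tau_v=b_v/a_v$. For $v\in O$ and $|t|\le t_0$,*
$$a_v(t)\ge\tfrac12,\qquad|\tau_v(t)|\le1,\qquad\tfrac12\le\tau_v'(t)\le2,$$
*and each derivative of $\tau_v$ is bounded uniformly in $v$ and $t$.*

*(ii) $\|\chi_0\|_*\le1/16$ and $L(3/4+\chi_0)\not\equiv L(3/4)$.*

*Proof.* There is a $\varphi\in\mathcal D$ with $\int x\varphi=0$ such that $\ell(u)=\int u\varphi$ is not in $J$. Otherwise any two smooth densities with compact support in $(0,1)$ and equal means would be equivalent. Shrinking towards $1/2$, smoothing with an even kernel and passing to the limit would extend this to all sharp lotteries with equal means. Each vertex of a finite lottery $f$ could then be replaced by a mixture of $\delta_{\underline E(f)}$ and $\delta_{\bar E(f)}$. This would give $f\equiv\delta_{\underline E(f)}\vee\delta_{\bar E(f)}$, and $V$ would be an $H_\alpha$.

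By Lemma 4(iii), there is a $c>0$ such that $w(u)=(|\ell(u)|-c\|\hat u\|)^+$ is not in $J$. The set
$$Z=\{v:\|v\|\le1,\ |\langle\varphi,v\rangle|\ge c\}$$
is weakly compact. Fix $z\in Z$.

The operators $D\psi=\psi'$ and $A\psi=(x\psi)'$ map $\mathcal D$ into itself and satisfy $DA-AD=D$. Suppose that both preserve the kernel of $\langle\cdot,z\rangle$ in $\mathcal D$. Then $\langle D\,\cdot,z\rangle$ and $\langle A\,\cdot,z\rangle$ are multiples of $\langle\cdot,z\rangle$, and the commutator identity gives $\langle D\psi,z\rangle=0$ for all $\psi\in\mathcal D$. But $\varphi$ is the derivative of an element of $\mathcal D$, because $\int\varphi=\int x\varphi=0$. This contradicts $z\in Z$.

The derivatives of $\gamma_t\psi$ at $t=0$ for the two families are $-D\psi$ and $-A\psi$. We can therefore choose the family, a function $\varphi_2$, and $\varphi_1=\varphi/\langle\varphi,z\rangle$, so that the triple $(a_v(0),b_v(0),b_v'(0))$ equals $(1,0,1)$ at $v=z$.

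The maps $t\mapsto\gamma_t\varphi_i$ are $C^\infty$ into $\mathcal H$ near $0$. So each derivative of $a_v$ and $b_v$ is bounded uniformly for $\|v\|<2$. Hence (i) holds when $t_0$ and $\eta$ are small and $O$ is the set where the triple is within $\eta$ of $(1,0,1)$. Let $\chi_z\ge0$ be a smooth function of the triple, equal to $1$ within distance $\eta/3$ of $(1,0,1)$ and to $0$ beyond $\eta/2$.

The function $\chi_z$ equals $1$ on a weak neighbourhood of $z$. Finitely many of these neighbourhoods cover $Z$, and for the corresponding points $w\le\|\varphi\|\sum_z\chi_z^\circ$. By Lemma 4(ii), some $\chi_z^\circ$ is not in $J$. Take for $\chi_0$ a small positive multiple of this $\chi_z$. ■

We need two classical entropy bounds for the uniform norm on a compact interval. A family of functions that is bounded together with its first $\nu$ derivatives has an $\varepsilon$-net of size $\exp(O(\varepsilon^{-1/\nu}))$ [12]. A family of uniformly bounded, uniformly Lipschitz convex functions has one of size $\exp(O(\varepsilon^{-1/2}))$ [4].

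**Theorem 3.** *Let $V$ be continuous and scale-free.*

*(a) If $V=H_\alpha$ for some real $\alpha$, then $b_V(\varepsilon)\le2\log_2(1/\varepsilon)+O(1)$.*

*(b) Otherwise, let $\rho<1/2$. For all sufficiently small $\varepsilon$, there is a family of at least $\exp(\varepsilon^{-\rho})$ finite lotteries on $[0,1]$ such that, for every ordered pair $f\ne g$ in it, some finite context satisfies $V(C(f))>V(C(g))+\varepsilon$. In particular, $b_V(\varepsilon)\ge\varepsilon^{-\rho}$.*

*(c) For the criterion of Example 2, $b_V(\varepsilon)=O(\varepsilon^{-1/2})$.*

*Proof.* By (2), replacing a subtree changes an upper expectation at the root by no more than it changes it at the subtree. For (a), it is therefore enough to round $\underline E$ and $\bar E$. For (c), it is enough to store the function $c\mapsto f(u_c)$ on $[0,1]$ to accuracy $\varepsilon/4$, and this function is convex and 1-Lipschitz.

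For (b), take the data of Lemma 6 and a context $C_0$ such that
$$c_0=V\big(C_0(L(3/4+\chi_0))\big)-V\big(C_0(L(3/4))\big)\ne0 .$$
We will construct many lotteries such that any two of them, suitably rescaled, can drive a short chain of small steps from $L(3/4)$ to $L(3/4+\chi_0)$.

*Step 1: the lotteries.* Let $p_0$ be a smooth probability density with compact support in $(0,1)$, positive on the supports of $\varphi_1$ and $\varphi_2$. Decrease $t_0$ so that $\gamma_tp_0$ is supported in $(0,1)$ for $|t|\le t_0$. For a small fixed $\kappa>0$, the functions
$$p_s=p_0+\kappa(2s\varphi_2-s^2\varphi_1),\qquad|s|\le1,$$
are probability densities. For a nonempty closed set $B\subseteq[-1,1]$, let $F_B$ be the closed convex hull of $\{p_s:s\in B\}$. Then $\gamma_tF_B=L(\xi_{t,B})$, where
$$\xi_{t,B}(v)=\langle\gamma_tp_0-1,v\rangle+\kappa\max_{s\in B}\big(2sb_v(t)-s^2a_v(t)\big).$$

Choose a smooth function $q(a,b)\ge\max_{|s|\le1}(2sb-s^2a)$ on $\mathbb R^2$ that equals $b^2/a$ for $a\ge1/2$. One is obtained by interpolating between $2+a^2+b^2$ and $b^2/a$ on $1/4\le a\le1/2$. Put
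$$\xi_t(v)=\langle\gamma_tp_0-1,v\rangle+\kappa\,q(a_v(t),b_v(t)).$$
The norms $\|\xi_t\|_*$ are bounded uniformly for $|t|\le t_0$. We have $\xi_t\ge\xi_{t,B}$ everywhere, and
$$\xi_t(v)-\xi_{t,B}(v)=\kappa\,a_v(t)\operatorname{dist}(\tau_v(t),B)^2\qquad(v\in O).\tag{5}$$

*Step 2: one small step.* Fix $\lambda>0$ so small that $\zeta=(\chi'-\lambda\xi_t)/(1-\lambda)$ satisfies the hypothesis of Lemma 5 whenever $\|\chi'-3/4\|_*\le1/8$ and $|t|\le t_0$.

Let $\chi\le\chi'$ be two functions within $1/8$ of $3/4$ in the norm $\|\cdot\|_*$, with $\chi'-\chi\le\lambda\kappa r^2/2$ for some $r>0$. Suppose that every unit vector $v$ with $\chi'(v)>\chi(v)$ satisfies
$$v\in O,\qquad\tau_v(t)\in B,\qquad\operatorname{dist}(\tau_v(t),B')\ge r.$$
Consider the context $C(f)=(\lambda f+(1-\lambda)L(\zeta))\vee L(\chi)$. It maps $\gamma_tF_B$ to
$$L\big(\max\{\chi'-\lambda(\xi_t-\xi_{t,B}),\ \chi\}\big),$$
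and similarly for $B'$. Where $\chi'=\chi$, both maxima equal $\chi$. Elsewhere (5) applies, and we obtain
$$C(\gamma_tF_B)=L(\chi'),\qquad C(\gamma_tF_{B'})=L(\chi).\tag{6}$$

*Step 3: the family.* Let $M$ be a large integer. For independent uniform subsets $S,S'$ of $\mathbb Z/M\mathbb Z$, Hoeffding's inequality bounds the probability of $|S\setminus S'|<M/8$ by $e^{-M/32}$. Hence there is a family of $\lfloor e^{M/64}\rfloor$ subsets in which $|S\setminus S'|\ge M/8$ for every ordered pair $S\ne S'$.

Put $h=t_0/M$, and call $[mh,(m+1)h]$ a *cell* of type $m\bmod M$. Let $B_S$ be the part of $[-1,1]$ covered by the cells with type in $S$.

Fix $S\ne S'$ in the family, and call a cell *good* if its type is in $S\setminus S'$. Choose a smooth function $\beta:\mathbb R\to[0,1]$ that is supported in the middle halves of the good cells and equals $1$ on their middle quarters, with $|\beta'|=O(M)$ and $|\beta''|=O(M^2)$. If $v\in O$ and $\beta(\tau_v(t))>0$, then $\tau_v(t)$ belongs to $B_S$ and is at distance at least $h/4$ from $B_{S'}$.

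*Step 4: a few values of $t$ suffice.* Let $v\in O$. The image of $[-t_0,t_0]$ under $\tau_v$ is an interval of length at least $t_0$. It therefore meets the middle eighths of the good cells in measure at least $t_0/64$. Since $\tau_v'\le2$, a uniform $t\in[-t_0,t_0]$ puts $\tau_v(t)$ in one of these eighths with probability at least $1/256$.

Fix an integer $\nu$. The family $\{\tau_v:v\in O\}$ contains an $(h/16)$-net of size $\exp(O(M^{1/\nu}))$. By a union bound there are $t_1,\dots,t_k$, with $k=O(M^{1/\nu})$, such that each member of the net lies in one of these eighths at some $t_j$. Thus every $v\in O$ satisfies $\beta(\tau_v(t_j))=1$ for some $j$.

*Step 5: the chain.* For $0\le j\le k$, define
$$\psi_j(v)=\chi_0(v)\Big(1-\prod_{i=1}^j\big(1-\beta(\tau_v(t_i))\big)\Big)$$
on $O$, and $\psi_j=0$ elsewhere. Then $0=\psi_0\le\dots\le\psi_k=\chi_0$. The first two derivatives of $\tau_v(t)$ with respect to $v$ are uniformly bounded on $O$, so $\|\psi_j\|_*=O(k^2M^2)$.

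Let $N$ be a sufficiently large constant integer multiple of $k^2M^2$, and put
$$\chi_{i,j}=\frac34+\frac{i\chi_0+\psi_j}{N}\qquad(0\le i<N,\ 0\le j\le k).$$
These functions are within $1/8$ of $3/4$, and $0\le\chi_{i,j}-\chi_{i,j-1}\le1/N\le\lambda\kappa(h/4)^2/2$. Step 2 applies to each pair $\chi_{i,j-1}\le\chi_{i,j}$, with $t=t_j$, $r=h/4$, $B=B_S$ and $B'=B_{S'}$.

Since $\chi_{i,k}=\chi_{i+1,0}$, these $Nk$ steps lead from $3/4$ to $3/4+\chi_0$. One of them changes $V(C_0(L(\cdot)))$ by at least $|c_0|/(Nk)$ in the direction of $c_0$. Compose $C_0$ with the context of (6) for this step. If $c_0<0$, run the argument with $S$ and $S'$ exchanged. In both cases we obtain a context $C$ and a number $t\in[-t_0,t_0]$ such that
$$V(C(\gamma_tF_{B_S}))-V(C(\gamma_tF_{B_{S'}}))\ge c\,M^{-2-3/\nu},$$
where $c>0$ does not depend on $M$, $S$ or $S'$.

*Step 6: returning to a common scale.* Let $\gamma(x)=(x+1)/3$. The map $\gamma\gamma_t^{-1}$ sends $[0,1]$ into itself and has slope at least $1/6$. Apply it to all the lotteries in the last inequality. Since $V$ is scale-free, we obtain a context in which $\gamma F_{B_S}$ beats $\gamma F_{B_{S'}}$ by at least $(c/6)M^{-2-3/\nu}$. These two lotteries no longer depend on $t$.

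Only finitely many lotteries and contexts are involved. By continuity, all can be replaced by finite ones while keeping half of this margin. Choose $\nu$ with $1/(2+3/\nu)>\rho$, and take for $M$ the integer part of a small constant multiple of $\varepsilon^{-1/(2+3/\nu)}$. This proves (b). ■

Part (b) also limits pruning by pairwise dominance. For a Hurwicz criterion, trimming reduces any list of substrategies to at most $1/\varepsilon+1$ entries, and each discarded entry has a replacement that loses at most $\varepsilon$ in every context. For a continuous scale-free criterion that is not an $H_\alpha$, there are lists of $\exp(\varepsilon^{-1/2+o(1)})$ entries in which no entry has such a replacement.

## 6 Conclusion

Within two broad classes of criteria, the bicriteria structure found by Jeantet and Spanjaard characterizes the Hurwicz criterion. Under A1–A4, no other criterion has a fully polynomial approximation scheme on separable trees unless P = NP. Among continuous, monotone, scale-free criteria, no other can be rolled back with finitely many numbers, and every other needs exponentially more bits per substrategy.

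The results of Section 5 bound information and not running time. They do not exclude algorithms that guess a global parameter before rolling back, as is done for conditional value-at-risk [2]. It remains open to classify the criteria that have an approximation scheme when independence is dropped, and to decide whether the $o(1)$ in the exponent of Theorem 3 can be removed. Discontinuous criteria such as quantiles are not covered by Section 5. Criteria such as minimax regret, which compare strategies prior by prior, lie outside the model.
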